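# Worst-Case Instability of Final-Layer Inversion for Convolutions Whose Filters Cover the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Final-layer inversion extracts features for model attribution by solving a lasso problem whose design matrix is the last convolution of a generator. Its guarantees concern uniqueness, convergence of the solver, and recovery of sparse activations. We show that they cannot be extended to a subexponential stability guarantee on all images. Consider any stride-one convolution with filters of size at least $2\times2$ that cover a sphere to within a small absolute constant. For every such kernel, the Lipschitz constant of the inversion on $N\times N$ images is $2^{\Omega(N^2)}$, although the convolution itself stays well conditioned. For rational weights, the order $N^2$ of the exponent is exact. If the minimizers are unique, FISTA started at the mean activation needs $2^{\Omega(N^2)}$ iterations on some image to approximate the features within relative error $1/3$. The covering assumption requires a number of channels exponential in the filter dimension, and Gaussian kernels of sufficient width satisfy it with high probability. An explicit example shows the same growth with seven channels.

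## 1. Introduction

To decide whether an image came from a given generator, FLIPAD (Laszkiewicz et al., 2024) reconstructs the activations that enter the generator's last layer and passes them to an anomaly detector. Theorem 4.5 of that work states three properties for random convolutions. The reconstruction is a lasso problem, so FISTA applies. Its solution is almost surely unique. Under moment assumptions, it also obeys a sparse recovery bound.

As the authors point out, the activations of a generator need not be sparse. One would therefore like quantitative versions of the first two properties that do not involve sparsity. Nearby images should have nearby features, and FISTA should find these features quickly. Since a convolution repeats the same few weights everywhere, one might even expect bounds that are independent of the resolution.

We prove that even subexponential bounds fail. The obstruction holds for every *round* kernel, meaning that every direction in patch space is close, up to sign, to a filter of nearly maximal length. Throughout, the convolution has stride one and filters of size at least $2\times2$, and the kernel is fixed as $N$ grows. We obtain the following results.

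- For every round kernel, the worst-case Lipschitz constant of the inversion is $2^{\Omega(N^2)}$. This needs neither randomness nor uniqueness. Gaussian kernels are round with probability tending to one as the number of channels grows.
- For every kernel with rational weights, the constant is $2^{O(N^2)}$. It is thus $2^{\Theta(N^2)}$ for every round kernel stored in finite precision.
- For a round kernel with unique minimizers, two exponentially close images have features with disjoint supports, after centering at the mean activation. On one of them, FISTA started at the mean activation keeps a constant relative error for exponentially many iterations.

## 2. Problem Setup

The layer has $n$ input channels, $m$ output channels, and filters $g_1,\dots,g_n\in\mathbb R^d$, where $d=mk^2$ and $k\ge2$. The filters are not all zero. A *window* is a $k\times k$ square of pixels. The matrix $G$ of the layer has one column for each channel $c$ and each admissible window $W$, namely $g_c$ placed on $W$ and cropped to the $N\times N$ image. All windows inside the image are admissible. Those crossing the boundary may or may not be, which covers the usual choices of zero padding.

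After subtracting the mean activation from the features, and its output from the image, final-layer inversion reads
$$
\operatorname{Sol}(o):=\operatorname*{arg\,min}_z F_o(z),\qquad F_o(z):=\|Gz-o\|^2+\lambda\|z\|_1 .
$$
Here $\lambda>0$ is arbitrary and $\|\cdot\|$ is the Euclidean norm. The image $o$ is taken before the final nonlinearity. A tanh or sigmoid only brings two images closer together.

Let $\kappa_N$ be the smallest constant such that
$$
\operatorname{dist}\bigl(z,\operatorname{Sol}(o')\bigr)\le\kappa_N\|o-o'\|\qquad\text{for all }o,o'\text{ and all }z\in\operatorname{Sol}(o).
$$
This is the Lipschitz constant in Hausdorff distance. If minimizers are unique, it is the ordinary Lipschitz constant of the feature map.

**Definition 2.1.** Let $\delta:=10^{-4}$, $R:=\max_c\|g_c\|$, and $\gamma(w):=\max_c|\langle g_c,w\rangle|$. The kernel is *round* if
$$
\gamma(w)\ge\frac{R\,\|w\|}{\sqrt{1+\delta^2}}\qquad\text{for all }w\in\mathbb R^d .
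$$

A round layer is well conditioned as a linear map. For $N\ge k$, summing over windows gives
$$
\frac{R}{\sqrt{1+\delta^2}}\,\|u\|\le\|G^\top u\|\le kR\sqrt n\,\|u\| .
$$
The instability below is therefore caused by the $\ell_1$-penalty.

## 3. Related Work

**Stability of the Lasso.** Berk et al. (2023) bound local Lipschitz constants through the singular values of the active columns. Meng et al. (2024) prove global Hausdorff Lipschitz continuity for designs of full row rank. Chaudhry et al. (2026) connect instability in sparse autoencoders to ill-conditioned active sets. These results leave open how badly conditioned the active sets of a given convolution can actually be.

**Convolutional Dictionaries.** Papyan et al. (2017) prove stable recovery under local sparsity and incoherence. Gilbert et al. (2017) study the inversion of random convolutional layers under structured sparsity. We consider what happens without a sparsity assumption.

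**Hard Instances.** Mairal and Yu (2012) construct lasso problems with exponentially long regularization paths. Li and Singer (2018) show that, for overdetermined designs, independent noise on the entries makes the path polynomial. Bastounis et al. (2023) study a condition number for support identification on random data. Worst-case constructions choose the matrix, whereas here the kernel is given and only the image can be chosen. We know of no earlier lower bound that is exponential in the number of pixels for all round kernels, or for a fixed Gaussian kernel.

**Other Related Work.** Our layout borrows the idea of wiring arithmetic from elementary linear constraints, as Průša and Werner (2013) do for the local marginal polytope. Keeping an expanding recursion bounded by a choice of digits goes back to Rényi (1957). The upper bound is a standard argument in the manner of Hoffman (1952) and Cook et al. (1986). That large Gaussian samples have nearly spherical hulls is classical (Geffroy, 1961).

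## 4. Methodology

We first recall how to produce images with prescribed features. We then illustrate the mechanism on a hand-made kernel, and finally state the general result.

### 4.1. Prescribing Features Through Dual Certificates

A *certificate* is an image $u$ with $\|G^\top u\|_\infty\le1$. Column $i$ is *active* if $|(G^\top u)_i|=1$. The convex cone
$$
C(u):=\{z:\langle Gz,u\rangle=\|z\|_1\}
$$
consists of the vectors that use only active columns, each with the sign of $(G^\top u)_i$. For $z\in C(u)$ and $o=Gz+\lambda u/2$, expanding the square gives
$$
F_o(x)-F_o(z)=\|G(x-z)\|^2+\lambda\bigl(\|x\|_1-\langle Gx,u\rangle\bigr).\tag{1}
$$
Both terms are nonnegative, which yields the familiar optimality condition
$$
\operatorname{Sol}(Gz+\lambda u/2)=\{x\in C(u):Gx=Gz\}.\tag{2}
$$

### 4.2. Overlapping Filters Can Amplify at Every Pixel

**Example 4.1 (Seven Channels).** Let $m=k=3$, with one window centered at each pixel $p$. Call the color channels $x,f_+,f_-$. With $x=0$ outside the image, set
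$$
T_\pm x(p):=x(p)-\tfrac32x(p\mp e_1)-\tfrac12x(p-e_2).
$$
Viewed as linear functionals at $p$, the filters are
$$
x/2,\qquad f_+,\qquad f_-,\qquad(3f_+\pm T_+x)/4,\qquad(3f_-\pm T_-x)/4 .
$$
The first three ensure $\|G^\top u\|\ge\|u\|/2$.

To build a certificate, let $(f_+,f_-)$ be $(1,0)$ on odd rows and $(0,1)$ on even rows. Visit the rows in increasing order, traversing odd rows forward with $T=T_+$ and even rows backward with $T=T_-$. At each pixel, the earlier values contribute at most $2$ in absolute value to $Tx(p)$. We can therefore choose $x(p)\in[-1,1]$ with $|Tx(p)|=1$.

Exactly two columns per pixel are now active: one filter $f_\pm$ and one filter containing $T$. These columns are linearly independent by triangularity.

The unit vector $b$ of channel $x$ at the last pixel lies in their span, say $b=Gv$. The coefficient of the $T$-column at $p$ is $\pm4w_p$, where $w_{\rm last}=1$ and otherwise
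$$
w_p=\tfrac32\,w_{\text{next pixel in the row}}+\tfrac12\,w_{p+e_2},
$$
with missing terms equal to zero. Write $v=z'-z$ with $z,z'\in C(u)$. By (2), these are the unique minimizers for two images that differ by $b$. Following the recursion along the visiting order gives
$$
\kappa_N\ge(3/2)^{N(N-1)}\,2^{-(N-1)} .
$$
For $N=64$ this exceeds $10^{690}$. After appending zero filters, the layer has exactly the shape of the final LSGAN layer of Laszkiewicz et al. (2024).

### 4.3. Every Round Kernel Is Unstable

The filters in Example 4.1 were designed to amplify. Our main result shows that a round kernel amplifies however its filters are arranged.

**Theorem 4.2.** *Consider a layer as in Section 2 and any $\lambda>0$.*

*(i) If the kernel is round, then for all $N\ge23k$,*
$$
\kappa_N\ge\frac{D_N}{R},\qquad\text{where}\quad D_N:=\frac{1.9^{\lfloor N/(23k)\rfloor^2}}{2\sqrt n}.
$$

*(ii) If all weights are multiples of $1/q$ for some $q\in\mathbb N$, and their absolute values sum to $\Gamma$, then $\kappa_N\le(q\Gamma)^{mN^2}/\Gamma$.*

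*(iii) There are absolute constants $C,\tau>0$ such that, for $n\ge C^d$, a kernel with independent standard Gaussian weights is round with probability at least $1-2n^{-\tau}$. On the same event, it remains round after rounding the weights to the nearest multiples of $1/q$, for every $q\in\mathbb N$.*

The event in (iii) does not depend on $N$, so a single draw is unstable at all large resolutions. The theorem does not use uniqueness. When uniqueness holds, it has the following consequences.

**Corollary 4.3.** *Let the kernel be round, scaled so that $R=1$, and let $N\ge23k$. Assume that every image $o$ has a unique minimizer $\hat z(o)$.*

*(a) There are images with $\|o-o'\|\le\sqrt2/D_N$ such that $\|\hat z(o)\|=1$ and the supports of $\hat z(o)$ and $\hat z(o')$ are disjoint.*

*(b) Every map that approximates $\hat z$ on all images within relative error $1/3$ has Lipschitz constant at least $D_N/2$.*

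*(c) Run FISTA on this image $o$ from $x_0=0$, with constant step size at most $1/(2\|G\|^2)$. Then $\|x_j-\hat z(o)\|>1/3$ for all $j\le D_N/20$.*

We outline the proof of (i) here. It is given in full in Appendices A–C, and the remaining statements are proved in Appendices D and E.

*Proof outline.* Call the squared norm of $u$ on a set of pixels its *energy* there. For a round kernel with $R=1$, every window with an active column has energy almost exactly one. Overlapping windows thus impose approximate linear equations on energies. We arrange $\Omega(N^2/k^2)$ blocks of windows, each of which maps an input energy $s$ to roughly $2s$ plus a constant.

Approximate equations alone give no exponential bound, because their errors are of constant size. The key step is to maximize the last energy over the nonconvex set on which all chosen windows are active. At a maximizer, linear programming duality produces an *exact* representation of a one-pixel perturbation by active columns. A test vector that nearly doubles in every block then shows that this perturbation forces an exponentially large change in the coefficients. ∎

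**Discussion.** These are worst-case statements about specially constructed images. They do not contradict the sparse recovery bound or the empirical accuracy of FLIPAD. Roundness requires far more channels than practical generators have, and we make no claim about trained kernels or about Gaussian kernels with 64 channels.

Part (c) concerns the iterates of FISTA, which are what the detector receives. The objective values still converge at the usual rate.

The instability can be removed by adding $\mu\|z\|^2$ to the objective (Zou and Hastie, 2005). Monotonicity of the subdifferential then gives $\|Gv\|^2+\mu\|v\|^2\le\langle o'-o,Gv\rangle$ for the difference $v$ of the two minimizers. The Lipschitz constant is therefore at most $1/(2\sqrt\mu)$ at every resolution.

## 5. Conclusion

For every round kernel with rational weights, the worst-case Lipschitz constant of final-layer inversion is $2^{\Theta(N^2)}$. A subexponential stability guarantee must therefore restrict the images, exclude round kernels and hence typical very wide Gaussian ones, or change the penalty. Whether the lower bound holds for typical kernels of practical width remains open.

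## Impact Statement

Attribution methods may be used as evidence, so the limits of their guarantees matter. Our results identify one such limit and a simple remedy. They do not provide an attack on a deployed detector.

## References

- Bastounis, A., Cucker, F., and Hansen, A. C. When can you trust feature selection? II. arXiv:2312.11429, 2023.
- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Berk, A., Brugiapaglia, S., and Hoheisel, T. LASSO reloaded. *SIAM J. Math. Data Sci.*, 2023.
- Chaudhry, F., Yano, K., and Monod, A. Feature starvation as geometric instability in sparse autoencoders. arXiv:2605.05341, 2026.
- Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. Sensitivity theorems in integer linear programming. *Math. Program.*, 1986.
- Geffroy, J. Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris*, 1961.
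- Gilbert, A. C., Zhang, Y., Lee, K., Zhang, Y., and Lee, H. Towards understanding the invertibility of convolutional neural networks. arXiv:1705.08664, 2017.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Laszkiewicz, M., Ricker, J., Lederer, J., and Fischer, A. Single-model attribution of generative models through final-layer inversion. *ICML*, 2024.
- Li, Y. and Singer, Y. The well tempered lasso. arXiv:1806.03190, 2018.
- Mairal, J. and Yu, B. Complexity analysis of the lasso regularization path. *ICML*, 2012.
- Meng, K., Wu, P., and Yang, X. Lipschitz continuity of solution multifunctions of extended $\ell_1$ regularization problems. arXiv:2406.16053, 2024.
- Papyan, V., Sulam, J., and Elad, M. Working locally thinking globally. arXiv:1707.06066, 2017.
- Průša, D. and Werner, T. Universality of the local marginal polytope. *CVPR*, 2013.
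- Rényi, A. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 1957.
- Zou, H. and Hastie, T. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B*, 2005.

## A. Layout of the Windows

Let $h=k-1$. We assign to the label $(X,Y)\in\mathbb Z^2$ the position $\frac h2(X-Y,\,X+Y)$.

- If $X+Y$ is even, this is a pixel of $h\mathbb Z^2$, called a *corner*.
- If $X+Y$ is odd, it is the center of a window whose four corners have the labels $(X\pm1,Y)$ and $(X,Y\pm1)$.

Two labeled windows share one corner if their labels differ by $(\pm2,0)$ or $(0,\pm2)$. They share one side if the labels differ by $(\pm1,\pm1)$, and are disjoint otherwise. Two corners lie in a common window exactly when their labels have $\ell_1$-distance at most $2$.

**Stages.** A *stage* consists of Figure 1 together with its mirror image under $Y\mapsto-Y$.

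```
Y=9   .  .  .  .  .  .  .  .  .  *  .  .  .  .  .  *  .  .  .  .  .
Y=8   .  .  .  .  .  .  .  .  .  A  .  .  .  .  .  A  .  .  .  .  .
Y=7   .  .  .  .  .  .  .  .  .  1  .  .  .  .  .  1  .  .  .  .  .
Y=6   .  .  .  .  .  .  .  .  .  W  1  W  2  W  1  W  .  .  .  .  .
Y=5   .  .  .  .  .  *  A  1  W  .  .  .  .  .  .  1  .  .  .  .  .
Y=4   .  .  .  .  .  .  .  .  1  .  .  .  .  .  .  W  .  .  .  .  .
Y=3   .  .  .  .  .  .  .  .  W  .  .  .  .  .  .  2  .  .  .  .  .
Y=2   .  .  .  .  .  .  .  .  2  .  .  .  .  .  .  W  .  .  .  .  .
Y=1   .  .  .  .  .  .  .  .  W  .  .  .  .  .  .  1  .  .  .  .  .
Y=0   1  W  2  W  1  W  2  W  1  .  .  .  .  .  .  W  1  W  2  W  1
X=   -8 -7 -6 -5 -4 -3 -2 -1  0  1  2  3  4  5  6  7  8  9 10 11 12
```
*Figure 1. The upper half of a stage.*

The windows marked `W` are *gates*, and those marked `A` are *anchors*. Together they are the *listed* windows. The corners marked `1` and `2` are *ports*, with nominal energies $1/3$ and $2/3$. The corners marked `*` are *ballast*, with nominal energy $2/3$. Two kinds of sets are not drawn.

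- The side shared by the gates $(0,\pm5)$ and $(1,\pm6)$ is one more port, called a *seam*. Its nominal energy is $1/3$.
- The side shared by the gates $(-1,0)$ and $(0,\pm1)$, without the corner $(0,0)$, is a *leak*.

The stage is directed from its input $(-8,0)$ to its output $(12,0)$. It branches at the port $(0,0)$ and merges at the gate $(7,0)$. Each gate has one output port. Its other ports are outputs of earlier gates or belong to anchors.

**Turns.** A *turn* leads from the port $(12,0)$ to the port $(12,22)$ through the twelve gates $(13,0),(13,2),\dots,(13,22)$. The ports $(13,1),(13,3),\dots,(13,21)$ between them have nominal energies $\frac13,\frac23,\dots,\frac13$. For $Y\in\{0,22\}$ there is an anchor $(15,Y)$, with a port $(14,Y)$ of nominal energy $1/3$ and ballast $(16,Y)$.

**The Full Layout.** Let $r=\lfloor N/(23k)\rfloor$ and $L=r^2$. Translate a stage by $(20i,22j)$ for $0\le i,j<r$, first reflecting it by $X\mapsto4-X$ when $j$ is odd. Join consecutive rows by turns, alternately at the right end and, reflected, at the left end. Finally, add the *head anchor* $A_0=(-9,0)$, with port $(-8,0)$ and ballast $(-10,0)$.

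This gives a chain of $L$ *blocks*, each consisting of a stage and the turn following it, if there is one. A block has at most $37$ gates and $8$ anchors. The labels range over intervals of lengths at most $20r+8$ and $22r-4$. The layout therefore spans at most $h(21r+2)+1\le N$ pixels in each direction, and we translate it into the image.

Call ports and ballast pixels *charged sets*.

**Lemma A.1.** *Listed windows overlap only in ports and leaks, and a listed window contains every port or leak that it meets. Any other window, at any position, meets at most two charged sets, of total nominal energy at most $2/3$.*

*Proof.* Listed labels at distance $2$ occur only on opposite sides of a port, at the seams, and at the leaks. This gives the first claim.

Call two charged sets close if some window meets both. This can be read off the labels. For a seam it suffices to test its endpoints, which are $(0,\pm6)$ and $(1,\pm5)$. In the layout, two charged sets are close only if they belong to a common listed window. Three are pairwise close only if they are the ports of one gate. Hence all charged sets met by any one window belong to a single listed window.

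The charged sets of a listed window include either two opposite corners, or two adjacent corners and the opposite side. In both cases, no other window meets all of them. There are at most three, their nominal energies sum to $1$, and each has nominal energy at least $1/3$. The second claim follows. ∎

## B. Construction of the Certificate

In Appendices B and C the kernel is round. Dividing the kernel and $\lambda$ by $R$ multiplies the minimizers by $R$, so we assume $R=1$. We repeatedly use the following fact, obtained by expanding the square:
$$
\|y\|\le1,\quad\|x\|^2\le1+\delta^2,\quad\langle y,x\rangle\ge1\quad\Longrightarrow\quad\|x-y\|\le\delta.\tag{3}
$$

### B.1. Anchors and Gates

**Lemma B.1.** *For each anchor and each $a\in(0,1)$, there is a patch $x$ with $\gamma(x)=1$ and the following properties. Its energies on the port and the ballast are within $3\delta$ of $a$ and $1-a$. Its remaining energy is at most $\delta^2$. The filters with $|\langle g_c,x\rangle|=1$ span $\mathbb R^d$.*

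*Proof.* Take a unit vector $w$ with energy $a$ on the port and $1-a$ on the ballast. Let $x$ be a vertex of the polytope $\{\gamma\le1\}$ that maximizes $\langle w,\cdot\rangle$. Since $\gamma(w)\le1$, we have $\langle w,x\rangle\ge1$. Roundness gives $\|x\|^2\le1+\delta^2$, so $\|x-w\|\le\delta$ by (3). This implies the energy bounds. The constraints that are tight at a vertex have full rank. ∎

We call this *setting the anchor to $a$*. In block $t$, the two anchors corresponding to $(7,\pm8)$ are set to a value $a_t$ chosen below. All other anchors, including $A_0$, are set to $1/3$.

For a gate $W$, let $S_W$ be the union of its ports and leaks. Its other pixels are *private*: they lie in no other listed window. Define
$$
K_W:=\bigl\{y\in\operatorname{conv}\{\pm g_1,\dots,\pm g_n\}:y=0\text{ outside }S_W\bigr\},\qquad\gamma_W(x):=\max_{y\in K_W}\langle y,x\rangle .
$$
The convex hull has support function $\gamma$, so it lies between the balls of radii $(1+\delta^2)^{-1/2}$ and $1$. Consequently,
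$$
\gamma_W(x)^2\le\|x|_{S_W}\|^2\le(1+\delta^2)\,\gamma_W(x)^2.\tag{4}
$$

By linear programming duality, $\gamma_W(x)$ is the minimum of $\gamma$ over all patches that agree with $x$ on $S_W$. If $\gamma_W(x)=1$, we can therefore fill the private pixels so that $\gamma=1$. The filled patch has energy at most $1+\delta^2$, so by (4) its private energy is at most $\delta^2$.

### B.2. An Extremal Configuration

Let $M_t$ be the set of assignments to the ports and leaks of the first $t$ blocks that agree with the anchors and satisfy $\gamma_W=1$ at every gate of these blocks. It is compact by (4). The set $M_0$ consists of the value on the port of $A_0$, whose energy we call $s_0$. Write $s_t$ for the output energy of block $t$, and $\ell_t=\ell_t^++\ell_t^-$ for the energy of its upper and lower leaks.

Suppose first that every $S_W$ had energy exactly $1$ and that the anchors were exact. The port energies in block $t$ would then be as follows.

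- The ports $(-6,0),(-4,0),(-2,0),(0,0)$ have energies $1-s_{t-1},\ s_{t-1},\ 1-s_{t-1},\ s_{t-1}-\ell_t$.
- The gate $(0,\pm1)$ contains the port $(0,0)$ and one leak, of total energy $\xi=s_{t-1}-\ell_t^\mp$. The successive ports of its branch, from $(0,\pm2)$ to $(7,\pm1)$, have energies
$$
1-\xi,\quad\xi,\quad\tfrac23-\xi,\quad\xi,\quad1-\xi,\quad\xi,\quad1-a_t-\xi,\quad a_t+\xi,\quad1-a_t-\xi .
$$
- The ports $(8,0),(10,0),(12,0)$ have energies $s',\ 1-s',\ s'$, where $s'=2s_{t-1}-\ell_t+2a_t-1$.
- In a turn, the energies alternate between $\frac23-s'$ and $\frac13+s'$, and the output energy is again $s'$.

In truth, each gate equation has an error of at most $\delta^2$, and each anchor has an error of at most $3\delta$. These errors enter the expressions above with coefficients of absolute value at most $2$ and $1$, respectively. On $M_t$, every expression is therefore correct up to
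$$
74\delta^2+24\delta\le\eta:=25\delta .
$$

We now choose the $a_t$ recursively by
$$
\sigma_t:=\max_{M_t}s_t,\qquad a_{t+1}:=\tfrac23-\sigma_t .
$$

**Lemma B.2.** *Every $M_t$ is nonempty, and $|\sigma_t-\frac13|\le\eta$. At a maximizer of $s_L$ over $M_L$, every charged set has energy within $13\eta$ of its nominal value, and $\ell_t\le4\eta$ for all $t$.*

*Proof.* The first claim holds for $t=0$ by Lemma B.1. Assume it holds for $t-1$. The choice of $a_t$ gives
$$
\Bigl|s_t-\tfrac13+2(\sigma_{t-1}-s_{t-1})+\ell_t\Bigr|\le\eta\qquad\text{on }M_t.\tag{5}
$$
Points of $M_t$ restrict to points of $M_{t-1}$, so $s_{t-1}\le\sigma_{t-1}$. Hence $s_t\le\frac13+\eta$ on $M_t$.

Next, extend a maximizer in $M_{t-1}$ gate by gate, putting zero on the two new leaks. The expressions above apply to the ports already assigned. They show that the non-output ports of the current gate have total energy at most $\frac23+26\eta<1$. By (4), $\gamma_W<1$ when the output is zero, and $\gamma_W\to\infty$ as the output grows. Some output therefore gives $\gamma_W=1$. The resulting point of $M_t$ has $s_t\ge\frac13-\eta$ by (5). This completes the induction.

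Now take a maximizer in $M_L$ and put $\varepsilon_t:=\sigma_t-s_t\ge0$. By (5),
$$
2\varepsilon_{t-1}+\ell_t\le\tfrac13+\eta-s_t\le\varepsilon_t+2\eta .
$$
Since $\varepsilon_L=0$, backward induction gives $\varepsilon_t\le2\eta$ and $\ell_t\le4\eta$. Thus $|s_{t-1}-\frac13|\le3\eta$, while $|a_t-\frac13|\le\eta$. Substituting into the expressions above bounds every deviation by $6\eta+4\eta+2\eta+\eta=13\eta$. Anchor ports and ballast deviate by at most $\eta+3\delta$. ∎

Fix such a maximizer. Extend it to an image $u$ by using the anchor patches, filling the private pixels of the gates as in Section B.1, and putting zero elsewhere.

**Lemma B.3.** *The image $u$ is a certificate, and all its active columns belong to listed windows.*

*Proof.* On listed windows, $\gamma=1$ by construction. Any other window meets at most nine listed windows, because these are cells of the lattice $h\mathbb Z^2$. Each listed window has energy at most $4\eta+\delta^2$ outside its charged sets. By Lemmas A.1 and B.2, an unlisted window has energy at most
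$$
\tfrac23+26\eta+9(4\eta+\delta^2)<1 .
$$
Since $\gamma\le\|\cdot\|$, we have $\gamma<1$ on this window. ∎

## C. Proof of the Lower Bound

We identify a patch on a window with its extension by zero. Let $e_\alpha$ be the energy of $u$ on the port $\alpha$. Lemma B.2 gives $\frac14\le e_\alpha\le1$. Let $b$ be the restriction of $u$ to the output port of block $L$, so that $\|b\|\le1$.

For a gate $W$, consider the nonempty polytope
$$
P_W:=\{y\in K_W:\langle y,u\rangle=1\}.
$$
Each $y\in P_W$ equals $Gz$ for some $z$ that is supported on the columns of $W$ and has $\|z\|_1\le1$. Since $\langle Gz,u\rangle=1$ and $u$ is a certificate, this $z$ lies in $C(u)$.

### C.1. A Test Vector That Grows in Every Block

**Lemma C.1.** *There is an image $\Delta$ with the following properties.*

1. *For every gate $W$, $\max_{y\in P_W}\langle y,\Delta\rangle=0$.*
2. *It vanishes on all anchors except $A_0$, and $\|\Delta|_{A_0}\|\le2$.*
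3. *$\langle b,\Delta\rangle\ge1.9^L$.*

*Proof.* On each port $\alpha$, we set $\Delta|_\alpha=\rho_\alpha\,u|_\alpha/e_\alpha$ for a rate $\rho_\alpha\in\mathbb R$. Elsewhere $\Delta=0$. The rate is $1$ on the port of $A_0$ and $0$ on the other anchor ports. This gives property 2.

For $y\in P_W$, (3) and (4) imply $\|y-u|_{S_W}\|\le\delta$. Therefore
$$
\langle y,\Delta\rangle=\sum_{\text{ports }\alpha\text{ of }W}\rho_\alpha\,\omega_\alpha(y),\qquad\omega_\alpha(y):=\frac{\langle y|_\alpha,u|_\alpha\rangle}{e_\alpha}\in[1-2\delta,\,1+2\delta].
$$

We choose the remaining rates gate by gate, in the direction of the layout. As a function of the output rate of $W$, the maximum of $\langle y,\Delta\rangle$ over $P_W$ is continuous and tends to $\pm\infty$ as the rate tends to $\pm\infty$. Choose a zero of this function. This gives property 1.

Suppose that the nonzero input rates of $W$ share a sign. Evaluating the sum at a maximizing $y$ shows that the output rate has the opposite sign, and that
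$$
|\rho_{\rm out}|\ge\theta\sum_{\text{inputs }\alpha}|\rho_\alpha|,\qquad\theta:=\frac{1-2\delta}{1+2\delta}\ge1-4\delta .
$$
Only the merging gate has two nonzero inputs. Both have passed $13$ gates since the input of the block, so they do share a sign.

Each of the two routes through a block has $16$ gates, or $28$ if the block contains a turn. Both numbers are even. Each block thus multiplies the rate by at least $2\theta^{28}\ge2(1-112\delta)>1.9$. Finally, $\langle b,\Delta\rangle$ equals the last rate, which gives property 3. ∎

For each gate, fix $y_W\in P_W$ with $\langle y_W,\Delta\rangle=0$. For a coefficient vector $x$ and a window $W$, let $x_W$ be the part of $x$ on the columns of $W$.

### C.2. Extremality Gives an Exact Identity

**Lemma C.2.** *There are $z,z'\in C(u)$ with $Gz'=Gz+b$ such that, for every gate $W$, the patch $Gz_W$ is a nonnegative multiple of $y_W$.*

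*Proof.* Let $Q$ be the polytope of assignments $x$ to all ports and leaks that agree with the anchors and satisfy
$$
\langle y,x\rangle\le1\quad\text{for all }y\in K_W,\qquad\langle y_W,x\rangle\ge1
$$
at every gate. These conditions force $\gamma_W(x)=1$, so $Q\subseteq M_L$. The restriction of $u$ to the ports and leaks lies in $Q$.

Since $u$ maximizes the output energy over $M_L$, the Cauchy–Schwarz inequality gives $\langle b,x\rangle\le\|b\|^2=\langle b,u\rangle$ on $Q$. Thus $u$ maximizes the linear function $\langle b,\cdot\rangle$ over $Q$. Duality and complementary slackness yield
$$
b=\sum_W\bigl(\beta'_W\,y'_W-\beta_W\,y_W\bigr)+f,
$$
where $\beta_W,\beta'_W\ge0$, $y'_W\in P_W$, and $f$ is supported on the anchor ports.

Represent $\beta_Wy_W$ and $\beta'_Wy'_W$ by vectors of $C(u)$ on the columns of $W$. By Lemma B.1, the active columns of an anchor span all patches on that anchor. Hence $f=G\zeta'-G\zeta$ for some $\zeta,\zeta'\in C(u)$ that use only anchor columns. Summing the unprimed vectors gives $z$, and summing the primed ones gives $z'$. ∎

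### C.3. Proof of Theorem 4.2(i)

Let $o=Gz+\lambda u/2$ and $o'=Gz'+\lambda u/2=o+b$. By (2), $z\in\operatorname{Sol}(o)$, and every $x\in\operatorname{Sol}(o')$ satisfies $x\in C(u)$ and $Gx=Gz+b$. Fix such an $x$. By Lemma B.3, it uses only listed windows.

Consider a gate $W$. The image $Gz+b$ vanishes on the private pixels of $W$, and no other listed window contains them. Hence $Gx_W$ vanishes there too. Together with $x\in C(u)$, this gives $Gx_W\in\|x_W\|_1\,P_W$. By Lemmas C.1 and C.2,
$$
\langle Gx_W,\Delta\rangle\le0=\langle Gz_W,\Delta\rangle .
$$

Anchors other than $A_0$ contribute nothing to the inner product with $\Delta$. Summing over the listed windows, we obtain
$$
1.9^L\le\langle b,\Delta\rangle=\langle G(x-z),\Delta\rangle\le\langle G(x_{A_0}-z_{A_0}),\Delta\rangle\le2\|x_{A_0}-z_{A_0}\|_1\le2\sqrt n\,\|x-z\| .
$$
Therefore $\operatorname{dist}(z,\operatorname{Sol}(o'))\ge D_N$, while $\|o-o'\|\le1$. ∎

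## D. The Upper Bound and Gaussian Kernels

*Proof of Theorem 4.2(ii).* Let $z\in\operatorname{Sol}(o)$, let $z'$ be the nearest point of $\operatorname{Sol}(o')$, and put $v=z'-z$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle o'-o-Gv,Gv\rangle\ge0$. Hence $\|Gv\|\le\|o-o'\|$.

Suppose that some nonzero $w\in\ker G$ has each $w_i$ between $0$ and $v_i$. Convexity of the absolute value gives
$$
F_o(z+w)+F_{o'}(z'-w)\le F_o(z)+F_{o'}(z').
$$
Then $z'-w$ belongs to $\operatorname{Sol}(o')$ and is nearer to $z$, a contradiction.

It follows that the polyhedron $\{x:Gx=Gv,\ x_i\in\mathbb R_{\ge0}\,v_i\text{ for all }i\}$ is bounded. So $v$ is a convex combination of its vertices. Each vertex is supported on a set $E$ of linearly independent columns, and has norm at most $\|Gv\|/\sigma_{\min}(G_E)$ unless it is zero.

The determinant of $q^2G_E^\top G_E$ is a positive integer, so the singular values of $G_E$ have product at least $q^{-|E|}$. Each of them is at most $\|G\|\le\Gamma$. Consequently $1/\sigma_{\min}(G_E)\le(q\Gamma)^{|E|}/\Gamma$. The claim follows from $q\Gamma\ge1$ and $|E|\le mN^2$. ∎

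*Proof of Theorem 4.2(iii).* Let $\tau=\delta^2/24$ and $R_n=\sqrt{2\ln n}$. For a large absolute constant $C$, the condition $n\ge C^d$ ensures
$$
\sqrt d\le\tau R_n/2,\qquad(3/\tau)^d\le n,\qquad\mathbb P\bigl(\mathcal N(0,1)\ge(1-\tau)R_n\bigr)\ge n^{\tau-1},\qquad ne^{-n^\tau}\le n^{-\tau}.
$$

By Gaussian concentration, some filter has norm above $(1+\tau)R_n$ with probability at most $n^{1-(1+\tau/2)^2}\le n^{-\tau}$.

Take a $\tau$-net of the unit sphere with at most $(3/\tau)^d$ points. Some net point $w$ has $\gamma(w)<(1-\tau)R_n$ with probability at most $ne^{-n^\tau}\le n^{-\tau}$.

Outside these two events, $\gamma\ge(1-3\tau)R_n$ on the whole unit sphere. Rounding moves each filter by at most $\sqrt d\le\tau R_n$. With or without rounding, every unit vector $w$ therefore satisfies
$$
\frac{\gamma(w)}R\ge\frac{1-4\tau}{1+2\tau}\ge1-\frac{\delta^2}4\ge\frac1{\sqrt{1+\delta^2}} .\qquad∎
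$$

## E. Consequences for Unique Minimizers

Consider FISTA for $F=F_o$ with step size $1/\Lambda$, where $\Lambda\ge2\|G\|^2$. Let $t_0=0$, and define $t_j\ge1$ by $t_j^2-t_j=t_{j-1}^2$, so that $t_j\le j$. Starting from $w_0=x_0$, the method can be written as
$$
y_j=\Bigl(1-\frac1{t_j}\Bigr)x_{j-1}+\frac{w_{j-1}}{t_j},\qquad x_j=\text{proximal gradient step from }y_j,\qquad w_j=x_{j-1}+t_j(x_j-x_{j-1}).
$$
The next lemma is the argument of Beck and Teboulle (2009), applied to an approximate minimizer.

**Lemma E.1.** *If $F(a)\le\min F+\varepsilon$, then $\|x_j-a\|\le\|x_0-a\|+j\sqrt{2\varepsilon/\Lambda}$.*

*Proof.* Lemma 2.3 of Beck and Teboulle (2009) gives, for every $x$,
$$
F(x)-F(x_j)\ge\tfrac\Lambda2\bigl(\|x_j-x\|^2-\|y_j-x\|^2\bigr).
$$
Take $x=(1-1/t_j)x_{j-1}+a/t_j$. Then $t_j(x_j-x)=w_j-a$ and $t_j(y_j-x)=w_{j-1}-a$. Multiplying by $t_j^2$ and using the convexity of $F$ shows that
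$$
t_j^2\bigl(F(x_j)-F(a)\bigr)+\tfrac\Lambda2\|w_j-a\|^2
$$
is nonincreasing in $j$. Hence $\|w_j-a\|^2\le\|x_0-a\|^2+2j^2\varepsilon/\Lambda$. The claim follows because $x_j$ is a convex combination of $w_0,\dots,w_j$. ∎

*Proof of Corollary 4.3.* Appendix C provides $z,z'\in C(u)$ with $\|z-z'\|\ge D_N$ and $\|G(z-z')\|\le1$. Their coordinates never have opposite signs. In each coordinate, subtract from both vectors the entry of smaller absolute value. This keeps them in $C(u)$, preserves their difference, and makes their supports disjoint.

After a common rescaling, and a swap if necessary, we obtain $p,p'\in C(u)$ with disjoint supports such that
$$
\|p\|=1\ge\|p'\|,\qquad\|G(p-p')\|\le\frac{\|p-p'\|}{D_N}\le\frac{\sqrt2}{D_N}.
$$
Let $o=Gp+\lambda u/2$ and $o'=Gp'+\lambda u/2$. By (2) and uniqueness, $\hat z(o)=p$ and $\hat z(o')=p'$. This proves (a).

If $\Phi$ approximates $\hat z$ within relative error $1/3$, then
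$$
\|\Phi(o)-\Phi(o')\|\ge\|p-p'\|-\frac{\|p\|+\|p'\|}3\ge\Bigl(1-\frac{\sqrt2}3\Bigr)\|p-p'\|\ge\frac{D_N}2\|o-o'\| .
$$
This proves (b).

Finally, (1) gives $F_o(p')-F_o(p)=\|G(p-p')\|^2\le2/D_N^2$. Also $\Lambda\ge2$, because $G$ has a column of norm one. Applying Lemma E.1 with $a=p'$ and $x_0=0$ yields, for $j\le D_N/20$,
$$
\|x_j-p\|\ge\sqrt{1+\|p'\|^2}-\|p'\|-\frac{\sqrt2\,j}{D_N}\ge\sqrt2-1-\frac{\sqrt2}{20}>\frac13 .
$$
This proves (c). ∎
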